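# Exact Minimax Risk for Species Discovery under Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The prediction rule of a normalized random measure with independent increments (NRMI) estimates the probability that the next observation belongs to a new species. We determine how accurate this estimate can be made by the choice of the prior. Consider any NRMI with a fixed intensity, homogeneous or not, and without drift or fixed atoms. As the sample size grows, its worst-case mean absolute error over discrete populations has upper limit at least
$$r_*=\max_{z>0}\frac{e^z-1-z}{(1+z)e^z-1}=0.2091\ldots$$
The bound is attained by the normalized generalized Gamma process of index $1-r_*$. In the same class, the smallest upper limit of the worst-case distance from the Good–Turing estimator is exactly $1/3$. No regularity of the intensity is assumed. Two constructions delimit these results: the worst-case error tends to zero for a non-homogeneous NRMI when species are labelled at random, and for a homogeneous NRMI whose mass parameter is given a prior.

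*Key words:* Bayesian Nonparametrics, discovery probability, Good–Turing estimator, minimax risk, normalized random measure, predictive distribution

## 1. Introduction

A basic task in species sampling is to estimate the total probability of the species which have not yet been observed. A discrete non-parametric prior does this through its prediction rule (Lijoi *et al.*, 2007b). For the NRMIs of Regazzini *et al.* (2003), James *et al.* (2009) expressed the posterior and the prediction rule as mixtures over one latent variable $U_n$, extending the homogeneous prediction rule of Pitman (2003). They named species discovery among the applications, and proposed to look for new NRMIs suited to specific problems. Here we ask how much such a search can achieve.

There appears to be room for improvement. Under the familiar NRMIs the probability of a new species depends only on the sample size $n$ and the number $k$ of observed species. Under a general NRMI it can depend on all the frequencies and labels, and the statistician is free to choose an entire intensity measure.

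Earlier comparisons with frequentist estimators concern particular families. For data generated by the model, Favaro *et al.* (2016) showed that the two parameter Poisson–Dirichlet estimator is asymptotically a smoothed Good–Turing estimator. Arbel *et al.* (2017) gave large sample approximations for Gibbs-type priors. The probability of a new value also plays a central role in posterior consistency at a fixed distribution (Jang *et al.*, 2010; De Blasi *et al.*, 2013). The closest work in generality is Zhang & Hu (2022), which covers non-homogeneous NRMIs under a monotonicity assumption on ratios of tilted moments. None of these papers optimizes a frequentist risk over the class.

Without any restriction on the estimator, the problem is well understood. The estimator of Good (1953) has worst-case mean squared error of the optimal order $1/n$ (Rajaraman *et al.*, 2017). The preprint arXiv:2612.09184 shows that its constant, about $0.608$, is also optimal.

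We prove that no NRMI with a fixed intensity, and without drift or fixed atoms, is uniformly consistent in this problem, and we find the best possible limiting error. It equals that of the estimator $\sigma k/n$ with $\sigma=0.7908\ldots$. Thus, for this criterion, the whole class does no better than one normalized stable process.

### 1.1. Preliminaries

Let $\mathbb X$ be a complete and separable metric space. Let $\tilde N$ be a Poisson random measure on $(0,\infty)\times\mathbb X$ with intensity $\nu(ds,dx)=\rho(ds\mid x)H(dx)$, where $H$ is non-atomic. Set
$$\psi_x(u)=\int(1-e^{-us})\rho(ds\mid x),\qquad \psi(u)=\int\psi_x(u)H(dx),$$
and suppose that $\nu$ has infinite mass and $\psi$ is finite. With $\tilde\mu(dx)=\int s\,\tilde N(ds,dx)$ and $T=\tilde\mu(\mathbb X)$, the NRMI is $\tilde P=\tilde\mu/T$. This is the meaning of the term throughout, and $\nu$ does not depend on the sample size.

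By changing the disintegration, we may suppose that $H$ is a probability measure and that $0<\psi_x(1)<\infty$ for all $x$. The NRMI is *homogeneous* if $\rho(\cdot\mid x)$ does not depend on $x$. The index of Blumenthal & Getoor (1961) at $x$ is
$$\sigma(x)=\inf\Big\{p>0:\int_{(0,1]}s^p\rho(ds\mid x)<\infty\Big\}\in[0,1].$$

We work on the scale $t=\log u$, and write
$$a_j(t\mid x)=\int\frac{(us)^je^{-us}}{j!}\rho(ds\mid x),\qquad \Psi_x(t)=\psi_x(e^t)=\sum_{j\ge1}a_j(t\mid x),$$
$$\Psi(t)=\psi(e^t),\qquad A(t)=\Psi'(t)=\int a_1(t\mid x)H(dx).$$

### 1.2. The discovery probability

A sample $\boldsymbol X=(X_1,\dots,X_n)$ is described by a partition $\boldsymbol\pi$ of $\{1,\dots,n\}$ and by its distinct values, or labels, $\boldsymbol Y=(Y_1,\dots,Y_k)$. Their frequencies are $n_1,\dots,n_k$, and $M_j$ is the number of frequencies equal to $j$. Put
$$\ell(t)=\sum_{i=1}^k\log a_{n_i}(t\mid Y_i)-\Psi(t).$$
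By propositions 1–3 of James *et al.* (2009), the marginal distribution of $(\boldsymbol Y,\boldsymbol\pi)$ is
$$\frac{\prod_i n_i!}{\Gamma(n)}\Big\{\int_{\mathbb R}e^{\ell(t)}dt\Big\}\prod_{i=1}^kH(dY_i),\tag{1}$$
the posterior density of $\log U_n$ is proportional to $e^\ell$, and the predictive probability of a new value is
$$\hat D_n=\hat D(\boldsymbol\pi,\boldsymbol Y)=\frac{\int A(t)e^{\ell(t)}dt}{n\int e^{\ell(t)}dt}.\tag{2}$$
Their assumption that $T$ has a density is not needed for (1) and (2), which follow from the Mecke formula and $\Gamma(n)T^{-n}=\int_0^\infty u^{n-1}e^{-uT}du$. The integrals in (2) are finite for $H^k$-almost all $\boldsymbol Y$. Elsewhere $\hat D_n$ may be any measurable function with values in $[0,1]$.

Suppose now that the observations are i.i.d. from a discrete distribution $P$. The quantity to be estimated is $D_n=P(\mathbb X\setminus\{X_1,\dots,X_n\})$, and we consider
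$$R_n=\sup_P\mathbb E_P|\hat D_n-D_n|,\qquad R=\limsup_{n\to\infty}R_n.\tag{3}$$
For the Good–Turing estimator $M_1/n$, the supremum in (3) is $O(n^{-1/2})$.

### 1.3. Outline of the paper

Section 2 states the two sharp bounds. Section 3 gives the properties of the latent variable on which they rest. Section 4 shows that uniform consistency becomes possible with a drift, with random labels or with a random mass parameter. Section 5 contains concluding remarks. All theorems and propositions are proved in the Appendix.

## 2. Minimax risk for NRMIs

If $n\approx zN$ individuals are drawn from $N$ equally likely species, the error of the estimator $\sigma k/n$ is close to
$$\varphi_\sigma(z)=\sigma\frac{1-e^{-z}}{z}-e^{-z}.$$
For $\sigma\in[0,1]$ one has $\varphi_\sigma\ge\sigma-1=\varphi_\sigma(0+)$. Hence
$$r(\sigma):=\sup_{z>0}|\varphi_\sigma(z)|=\max\Big\{1-\sigma,\ \sup_{z>0}\varphi_\sigma(z)\Big\}.$$
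The normalized generalized Gamma process (see Lijoi *et al.*, 2007a) is the homogeneous NRMI with
$$\rho(ds)=\theta s^{-1-\sigma}e^{-\lambda s}ds,\qquad \theta>0,\quad 0\le\sigma<1,\quad\lambda\ge0,\quad\sigma+\lambda>0.\tag{4}$$

**Theorem 1**

(i) *Every NRMI satisfies $R\ge\min\{1/3,\ r(\sigma(x))\}$ for $H$-almost every $x$. This remains true if the supremum in (3) is restricted to uniform distributions on finite sets.*

(ii) *For the NRMI (4), $R_n\to r(\sigma)$.*

(iii) *The minimum of $R$ over all NRMIs is*
$$r_*=\max_{z>0}\frac{e^z-1-z}{(1+z)e^z-1}=0.2091\ldots$$
*It is attained by (4) with $\sigma=1-r_*$. Every NRMI which attains it has $\sigma(x)=1-r_*$ for $H$-almost every $x$.*

Two kinds of population determine the constant. In the first there are so many species that the sample has no ties. In the second there are about $n/2.3$ equally likely species, and the discovery probability is about $0.1$.

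The next result compares the prediction rule with the Good–Turing estimator sample by sample. Let
$$S_n=\max_{\boldsymbol\pi}\ \operatorname*{ess\,sup}_{\boldsymbol Y}\ |\hat D(\boldsymbol\pi,\boldsymbol Y)-M_1/n|,$$
where the essential supremum is with respect to $H^k$.

**Theorem 2**

*Every NRMI satisfies $\limsup_nS_n\ge1/3$. The normalized stable process of index $2/3$ satisfies $S_n\le1/3$ for all $n$.*

*Example 1.* For $\sigma\le1-r_*$ one has $r(\sigma)=1-\sigma$. Thus $R=1$ for the Dirichlet process and $R=1/2$ for the normalized inverse-Gaussian process.

*Example 2.* The extended Gamma NRMI has $\rho(ds\mid x)\propto s^{-1}e^{-\beta(x)s}ds$. The jumps pooled over all locations can have a positive index, but $\sigma(x)=0$ at every location. Theorem 1 gives $R\ge1/3$ for every choice of the parameters.

## 3. The latent variable and the prediction rule

The difficulty in proving these bounds is that the intensity is arbitrary. The function $A$ may oscillate and the posterior of $U_n$ may have many modes. Samples with and without ties could therefore select scales at which the intensity behaves quite differently.

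### 3.1. Regularity from samples without ties

The first step shows that moderate accuracy on samples without ties rules out such oscillations of $A$. Let $d_n$ be the probability, under the NRMI, that $X_{n+1}$ is new given only that $X_1,\dots,X_n$ are distinct.

**Proposition 1**

*If $\liminf_nd_n\ge2/3$, then*
$$A'(t)\ge A(t)/4\quad\text{for all sufficiently large }t.\tag{5}$$

### 3.2. The role of the labels and of the index

Write $\hat D^x(\boldsymbol\pi)$ for the ratio (2) with every $Y_i$ replaced by $x$ and the frequencies unchanged. Under (5) it is well defined for every $x$, and it can be approached by actual samples.

**Proposition 2**

*Assume (5). For $H$-almost every $x$, every $n$ and every $\eta>0$, there is a Borel set $B$ with $H(B)>0$ such that*
$$|\hat D(\boldsymbol\pi,\boldsymbol Y)-\hat D^x(\boldsymbol\pi)|\le\eta$$
*for all partitions $\boldsymbol\pi$ of $\{1,\dots,n\}$ and all $\boldsymbol Y\in B^k$.*

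The index $\sigma(x)$ then controls the prediction rule in two opposite directions.

**Proposition 3**

*Assume (5) and fix $x\in\mathbb X$.*

(i) *If $\boldsymbol 1_n$ is the partition into $n$ singletons, then $\liminf_n\hat D^x(\boldsymbol 1_n)\le\sigma(x)$.*

(ii) *Let $(q_j)_{j\ge1}$ be a probability distribution with $q_2>0$ and $\sum j^2q_j<\infty$, and let $0<\beta<\sigma(x)$. There are integers $k_m\to\infty$ with the following property. For every sequence of partitions $\boldsymbol\pi_m$ satisfying*
$$k/k_m\to1,\qquad \Delta:=\sum_{j\ge1}j^2|M_j-kq_j|\le k^{2/3},\tag{6}$$
*one has $\liminf_m(n/k)\hat D^x(\boldsymbol\pi_m)\ge\beta$. Here $n$, $k$ and $M_j$ refer to $\boldsymbol\pi_m$.*

Accuracy on samples without ties therefore requires a large index. A large index, in turn, forces a prediction of at least about $\sigma(x)k/n$ along a subsequence, even when singletons are scarce.

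## 4. Models which escape the bound

We first note that the absence of a drift is essential. A diffuse component was used to accommodate singletons by Camerlenghi *et al.* (2024).

*Remark 1.* Add the deterministic measure $H$ to a Gamma random measure with intensity $s^{-1}e^{-s}ds\,H(dx)$, and normalize. This adds $u$ to $\psi$, $a_1$ and $A$, so that
$$e^{\ell}\propto\Big(\frac u{1+u}\Big)^n(2+u)^{M_1}e^{-\psi(u)}.$$
The identity $\int\ell'e^\ell=0$ gives
$$n\hat D_n-M_1=\mathbb E\Big[\frac n{1+U_n}-\frac{2M_1}{2+U_n}\,\Big|\,\boldsymbol X\Big].$$
As in the proof of theorem 1(ii), $U_n\to\infty$ in posterior probability, uniformly over samples. Hence $\hat D_n-M_1/n\to0$ uniformly.

### 4.1. Random labels

The supremum in (3) ranges over the labels as well as the probabilities of the species. This makes no difference for a homogeneous NRMI. For a non-homogeneous NRMI it is essential.

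**Theorem 3**

*Let $\omega_n\to\infty$. There are an NRMI on $(0,1)$ and an integer $n_0$ with the following property. For every probability vector $(p_i)$, if $P=\sum_ip_i\delta_{Z_i}$ with $Z_i$ independent and uniform on $(0,1)$, then*
$$\mathbb E|\hat D_n-M_1/n|\le\omega_n/n\qquad(n>n_0).$$
*The expectation is over both the labels and the sample. In particular, for $\omega_n=\log n$ one has $\sup_{(p_i)}\mathbb E|\hat D_n-D_n|=O(n^{-1/2})$.*

Thus, when the labels carry no information on the abundances, every homogeneous NRMI has limiting worst-case risk at least $r_*$, while a non-homogeneous one has the Good–Turing rate. The construction uses a sequence of finite intensities which imitate a drift over longer and longer ranges. The smallest observed label directs $U_n$ to a suitable member of the sequence.

### 4.2. A random mass parameter

The bound also fails for mixtures of NRMIs, even when only the mass is random. The construction adapts the idea behind the universal laws of Doeblin (1940).

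**Theorem 4**

*There is an infinite measure $\rho$ with $\int s\,\rho(ds)<\infty$ and the following property. Let $\theta$ be standard exponential and, given $\theta$, let $\tilde P$ be the NRMI with intensity $\theta\rho(ds)H(dx)$. Then the predictive probability of a new value satisfies $R_n\to0$.*

## 5. Concluding remarks

For worst-case estimation of the discovery probability, the search for a better fixed intensity ends at the generalized Gamma family. The bound concerns an upper limit in $n$, and the unfavourable population changes with $n$. It is therefore compatible with consistency at each fixed discrete population.

Theorem 1(iii) gives a necessary condition for optimality, and we have not described all the minimizers. The priors of theorems 3 and 4 mark the limits of the bound and are not proposed for practical use. We have not determined the risk of the usual hierarchical models, in which the index itself has a prior.

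## Appendix: Proofs

*Elementary facts.* The definitions give $0<A\le\Psi$ and, for $h\ge0$,
$$a_j(t+h\mid x)\le e^{jh}a_j(t\mid x),\qquad A(t+h)\le e^hA(t),\qquad\Psi_x(t+h)\le e^h\Psi_x(t).$$
Since $\Psi$ increases, $\ell(t-h)\ge\ell(t)-nh$. Therefore
$$\int_{\mathbb R}e^\ell\ge e^{\ell(t)}/n\qquad\text{for every }t.\tag{7}$$
The derivative of $\sum_{i\ge j}a_i$ is $ja_j$, and $a_j\le\Psi_x$. Hence
$$\int_{-\infty}^ta_j(v\mid x)\,dv\le\Psi_x(t),\qquad\int_{-\infty}^te^\ell\le\prod_{i=1}^k\Psi_{Y_i}(t).\tag{8}$$

Every derivative of a Laplace exponent is convex or concave. By induction, pointwise convergence of Laplace exponents to a smooth function on $(0,\infty)$ implies convergence of all derivatives. It therefore implies convergence of the functions $a_j=u^j|\psi_x^{(j)}(u)|/j!$.

Under (5), $A(t)\ge ce^{t/4}$ eventually, for some $c>0$. As $A$ is bounded on left half-lines, all sufficiently large $t_*$ then satisfy
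$$A(t)\le A(t_*)\quad(t\le t_*),\qquad A(t)\ge A(t_*)\quad(t\ge t_*).\tag{9}$$

We also use two standard facts on sampling from probabilities $(p_i)$. First, multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Thus $\sum_{i\ge j}M_i$ has variance at most its mean, and $\operatorname{Var}(D_n)\le\sum p_i^2(1-p_i)^n\le1/n$. Second, the total variation distance between the Binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour & Hall, 1984). Together with $|(1-p)^n-e^{-np}|\le1/n$, these facts give
$$\frac kn\approx\frac1n\sum_i(1-e^{-np_i}),\qquad\frac{M_j}n\approx\frac1n\sum_i\frac{(np_i)^je^{-np_i}}{j!},\qquad D_n\approx\sum_ip_ie^{-np_i},\tag{10}$$
with errors which are $O(n^{-1/2})$ in $L^2$, uniformly in $(p_i)$.

Finally, $f_j(z)=z^j/\{j!(e^z-1)\}$, $j\ge1$, denotes the zero-truncated Poisson probabilities, extended to $z=0$ by continuity.

*Proof of proposition 1.* Set
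$$c(t)=1-\frac{A'(t)}{A(t)}=-\frac{u\psi''(u)}{\psi'(u)}\ge0.$$
The function $\psi'$ is log-convex and $\psi$ is concave. Hence $e^{-t}c(t)$ is non-increasing and, for all real $h$,
$$A(t+h)\ge A(t)\exp\{h-c(t)(e^h-1)\},\qquad\Psi(t+h)\le\Psi(t)+A(t)(e^h-1).\tag{11}$$

Let $I_n=\int A^ne^{-\Psi}dt$. By (1), $I_{n+1}/I_n=nd_n$. Let $F_n$ be the maximum of $n\log A-\Psi$. It is attained at some $t_n$, because $A\le\Psi$ and $\Psi$ increases from $0$ to $\infty$. Differentiation gives
$$A(t_n)=n\{1-c(t_n)\}\le n.\tag{12}$$
By (11) and (12),
$$I_n\ge e^{F_n}\int e^{n(h+1-e^h)}dh=e^{F_n}\Gamma(n)(e/n)^n\ge e^{F_n}n^{-1/2}.$$
In the other direction,
$$I_n=\int(A^ne^{-\Psi})^{1-1/n}Ae^{-\Psi/n}dt\le ne^{(1-1/n)F_n}.$$
Since $F_n/n\ge\log A(0)-\Psi(0)$, we conclude that $\log I_n=F_n+O(\log n)$.

Take $l=\lfloor\sqrt n\rfloor$. The definition of $F_{n-l}$ gives $F_{n-l}\ge F_n-l\log A(t_n)$, and so
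$$\log A(t_n)\ge\frac1l\sum_{i=n-l}^{n-1}\log(id_i)-o(1)\ge\log(2n/3)-o(1).$$
For large $n$ we thus have $A(t_n)\ge0.65n$ and, by (12), $c(t_n)\le0.35$. In particular $t_n\to\infty$.

We next bound the gaps between these points. For large $n$, the optimality of $t_{n+1}$ gives
$$\Psi(t_{n+1})-\Psi(t_n)\le(n+1)\log\frac{A(t_{n+1})}{A(t_n)}\le(n+1)\log\frac{n+1}{0.65n}\le0.44n.$$
On the other hand, integrating the first inequality in (11) gives
$$\Psi(t_n+\log2)-\Psi(t_n)\ge0.65n\int_0^1e^{-0.35v}dv\ge0.53n.$$
Therefore $t_{n+1}<t_n+\log2$. Given a large $t$, let $n$ be the last index with $t_n\le t$. Then $t<t_n+\log2$, so $c(t)\le2c(t_n)\le0.7$. This proves (5). ∎

*Proof of proposition 2.* The map $x\mapsto\psi_x$ is measurable into $C(0,\infty)$, which is separable and metrizable under locally uniform convergence. For $H$-almost every $x$, the function $\psi_x$ lies in the support of the image of $H$. The preimage of each of its neighbourhoods then has positive measure.

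There are finitely many partitions of $\{1,\dots,n\}$. It therefore suffices to show that $\hat D(\boldsymbol\pi,\boldsymbol Y)\to\hat D^x(\boldsymbol\pi)$ along any sequence for which $\psi_{Y_i}\to\psi_x$ for all $i$.

Both integrands in (2) converge pointwise. On $[-W,\infty)$, with $W>0$, they are bounded by a constant multiple of $(1+\Psi)(1+e^t)^ke^{-\Psi}$, which is integrable by (5). By (8), their integrals over $(-\infty,-W)$ have upper limit at most $\{1+\Psi(0)\}\Psi_x(-W)^k$. This tends to zero as $W\to\infty$. Hence both integrals converge, and the limiting denominator is positive. ∎

*Proof of proposition 3.* Write $\sigma=\sigma(x)$ and $a_j(t)=a_j(t\mid x)$. In both parts the size of the sample is matched to a record point of a suitable function, in the manner of Pólya peaks (see Bingham *et al.*, 1987).

(i) Fix $\sigma<b<b'$. The inequality $1-e^{-z}\le z^p$, for $0<p\le1$, shows that $\Psi_x(t)=O(e^{pt})$ as $t\to\infty$ for every $p>\sigma$. Hence $\log a_1(t)-bt\to-\infty$.

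Let $t_*$ maximize this function on $[m,\infty)$, and take $n=\lfloor A(t_*)/b'\rfloor$. Both tend to infinity with $m$. For the partition $\boldsymbol 1_n$ and $h\ge0$, (9) gives
$$\ell(t_*+h)-\ell(t_*)\le\{nb-A(t_*)\}h\le-n(b'-b)h.$$
Fix $\delta>0$ and split the numerator of (2) at $t_*+\delta$. By (7) and (9),
$$n\hat D^x(\boldsymbol 1_n)\le A(t_*)\Big\{e^\delta+n\int_\delta^\infty e^{h-n(b'-b)h}dh\Big\}.$$
Thus $\liminf_n\hat D^x(\boldsymbol 1_n)\le e^\delta b'$. Let $\delta\downarrow0$ and $b'\downarrow\sigma$.

(ii) Define
$$\zeta_j=\log(\Psi_x/a_j)\ge0,\qquad\zeta=\sum_jq_j\zeta_j,\qquad g=\sum_jq_j\log a_j=\log\Psi_x-\zeta.$$
We first control the error made in replacing $M_j$ by $kq_j$. The ratio $a_j/\Psi_x$ is the mean of $f_j(us)$ under the probability measure $(1-e^{-us})\rho(ds\mid x)/\psi_x(u)$. Moreover
$$j!f_j\ge f_2^{\,j+1}\qquad(j\ge1).$$
For $j\ge2$ this follows from $j!f_j=2z^{j-2}f_2$ and $f_2\le\min(1,z)$. For $j=1$ it is the inequality $z^3\le4(e^z-1)$.

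Jensen's inequality now gives $\zeta_j\le(j+1)\zeta_2+\log j!\le2j^2(1+\zeta_2)$. So $\zeta$ and $g$ are finite and continuous. With $C=2/q_2$ we also have $\zeta_j\le Cj^2(1+\zeta)$, whence
$$\Big|\sum_jM_j\log a_j-kg\Big|=\Big|\sum_j(M_j-kq_j)\zeta_j\Big|\le C\Delta(1+\zeta).\tag{13}$$

Fix $\beta<b<p<\sigma$. By the definition of $\sigma$, there are infinitely many positive integers $i$ with $\rho((e^{-i-1},e^{-i}]\mid x)\ge e^{pi}$. For these, $a_j(i)\ge e^{pi-j-1}/j!$ for all $j$, and so $g(i)\ge pi-O(1)$. Hence $g(t)-bt$ is unbounded above on $[0,\infty)$.

Let $t_*$ maximize $g(t)-bt$ on $[0,m]$, and set $k_m=\lfloor A(t_*)/\beta\rfloor$. Then $t_*\to\infty$, $k_m\to\infty$, and eventually $g(t_*)\ge0$. For partitions satisfying (6),
$$n=O(k),\qquad t_*=O(\log k),\qquad\zeta(t_*)\le\log\Psi_x(t_*)=O(\log k),$$
where the second estimate uses (5).

For $0\le t\le t_*$ we have $g(t_*)-g(t)\ge b(t_*-t)$. Since $\Psi_x$ increases, we also have $\zeta(t)\le\zeta(t_*)+g(t_*)-g(t)$. By (9) and (13), uniformly in such $t$,
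$$\begin{aligned}\ell(t)-\ell(t_*)&\le-(k-C\Delta)\{g(t_*)-g(t)\}+2C\Delta\{1+\zeta(t_*)\}+A(t_*)(t_*-t)\\&\le-k\{b-\beta-o(1)\}(t_*-t)+o(k).\end{aligned}\tag{14}$$

Fix $\delta>0$, and consider the probability density proportional to $e^\ell$. By (7) and (14), its mass on $[0,t_*-\delta]$ tends to zero. By (7) and (8), its mass on $(-\infty,0)$ is at most $n\Psi_x(0)^ke^{-\ell(t_*)}$. This also tends to zero, because (13) gives $\ell(0)=O(k)$ and (14) at $t=0$ then gives $\ell(t_*)/k\to\infty$.

On $[t_*-\delta,\infty)$ we have $A\ge e^{-\delta}A(t_*)$. Thus $\liminf_m(n/k)\hat D^x(\boldsymbol\pi_m)\ge e^{-\delta}\beta$, and $\delta$ is arbitrary. ∎

*Proof of theorem 1.* (i) In this part, restrict (3) to uniform distributions on finite sets. We may suppose that $R<1/3$.

Let $Q\ll H$ be a probability measure, and let $P$ be uniform on $N$ independent draws from $Q$. The partition of the sample is that of $n$ balls thrown into $N$ equally likely boxes. Given the partition, the labels are i.i.d. from $Q$. Since $D_n=1-k/N$,
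$$\mathbb E|\hat D(\boldsymbol\pi,\boldsymbol Y)-(1-k/N)|\le R_n.\tag{15}$$
Letting $N\to\infty$ yields $\int\hat D(\boldsymbol 1_n,\boldsymbol y)Q^n(d\boldsymbol y)\ge1-R_n$.

By (1), the law of the labels under the NRMI, given that there are no ties, is a mixture of the laws $Q_t^n$ with $Q_t(dx)=a_1(t\mid x)H(dx)/A(t)$. Averaging over $t$ gives $d_n\ge1-R_n$. Proposition 1 therefore applies, and (5) holds.

Fix $x$ as in proposition 2. Take $Q=H(\cdot\mid B)$ in (15) and let $\eta\downarrow0$. For all $n$ and $N$ we obtain
$$\mathbb E|\hat D^x(\boldsymbol\pi)-(1-k/N)|\le R_n.\tag{16}$$
Letting $N\to\infty$ and using proposition 3(i), we find $R\ge1-\sigma(x)$. In particular $\sigma(x)>0$.

Now fix $z>0$ and $0<\beta<\sigma(x)$. Apply proposition 3(ii) with $q_j=f_j(z)$, and take $N=\lfloor k_m/(1-e^{-z})\rfloor$ and $n=\lfloor zN\rfloor$. We check that (6) holds with probability tending to one.

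The variance of $\sum_{i\ge j}M_i$ is at most its mean, which is at most $Nz^j/j!$. Therefore $\sum_jj^2\,\mathbb E|M_j-\mathbb EM_j|=O(\sqrt N)$. The Binomial$(n,1/N)$ and Poisson$(z)$ laws have bounded fourth moments and total variation distance $O(1/N)$. The Cauchy–Schwarz inequality then gives
$$\sum_jj^2\,|\mathbb EM_j-Ne^{-z}z^j/j!|=O(\sqrt N).$$
It follows that $k=N(1-e^{-z})+O_p(\sqrt N)$ and $\Delta=O_p(\sqrt N)$, as required.

With probability tending to one, therefore, $\hat D^x(\boldsymbol\pi)\ge\beta(1-e^{-z})/z-o(1)$ and $1-k/N=e^{-z}+o(1)$. By (16), $R\ge\varphi_\beta(z)$. Let $\beta\uparrow\sigma(x)$ and take the supremum over $z$. Together with $R\ge1-\sigma(x)$, this gives $R\ge r(\sigma(x))$.

(ii) For the intensity (4), the posterior density of $U_n$ is proportional to
$$\Big(\frac u{u+\lambda}\Big)^{n-1}(u+\lambda)^{\sigma k}\,\frac{e^{-\psi(u)}}{u+\lambda}.$$
The identity $\int\ell'e^\ell=0$ gives
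$$\hat D_n=\frac{\sigma k}n+\Big(1-\frac{\sigma k}n\Big)\mathbb E\Big[\frac\lambda{U_n+\lambda}\,\Big|\,\boldsymbol X\Big].$$
The last term vanishes if $\lambda=0$. If $\lambda>0$, compare the masses of $(0,W]$ and $[W+1,W+2]$. As $(u+\lambda)^{\sigma k}$ is non-decreasing, the posterior probability of $(0,W]$ is at most
$$C_W\Big\{\frac{W(W+1+\lambda)}{(W+\lambda)(W+1)}\Big\}^{n-1},$$
where $C_W$ does not depend on the sample. The ratio in braces is less than one. Hence $\hat D_n-\sigma k/n\to0$ uniformly over samples.

By (10), $\hat D_n-D_n-\sum_ip_i\varphi_\sigma(np_i)\to0$ in $L^2$, uniformly in $P$. The sum has absolute value at most $r(\sigma)$. It tends to $\varphi_\sigma(z)$ when $P$ is uniform on $\lceil n/z\rceil$ points. Thus $R_n\to r(\sigma)$.

(iii) Rearranging shows that
$$\varphi_\sigma(z)\le1-\sigma\quad\Longleftrightarrow\quad1-\sigma\ge\frac{e^z-1-z}{(1+z)e^z-1},$$
with equality on one side if and only if it holds on the other. The fraction is positive and tends to zero at both ends of $(0,\infty)$, so it has a maximizer $z_*$.

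With $\sigma_*=1-r_*$ we get $r(\sigma_*)=\varphi_{\sigma_*}(z_*)=r_*$. If $\sigma<\sigma_*$, then $r(\sigma)\ge1-\sigma>r_*$. If $\sigma>\sigma_*$, then $r(\sigma)\ge\varphi_\sigma(z_*)>r_*$. Since $r_*<1/3$, the assertions follow from (i) and (ii). ∎

*Proof of theorem 2.* Suppose that $S=\limsup_nS_n<1/3$. By (1), $d_n\ge1-S_n$, so (5) holds. For $x$ as in proposition 2, we have $|\hat D^x(\boldsymbol\pi)-M_1/n|\le S_n$ for every partition. Proposition 3(i) then gives $\sigma(x)\ge1-S>2/3$.

Apply proposition 3(ii) with $q_2=1$ and $\beta=2/3$ to partitions into $k_m$ pairs. They have $M_1=0$ and $k/n=1/2$. Hence $S\ge1/3$, a contradiction.

For the normalized stable process of index $2/3$,
$$\hat D_n-\frac{M_1}n=\frac{2(k-M_1)-M_1}{3n}.$$
This lies in $[-1/3,1/3]$, because both $M_1$ and $2(k-M_1)$ lie in $[0,n]$. ∎

*Proof of theorem 3.* Choose positive integers $N_1<N_2<\cdots$ such that $\omega_n\ge1+2^m$ whenever $n>N_m$. Let $H$ be uniform on $(0,1)$, and take
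$$\rho(ds\mid x)=\sum_{m\ge1}\frac{\mathbb I(x>2^{-m})}{1-2^{-m}}\,\rho_m(ds),$$
where the finite measures $\rho_m$ are constructed below. The *level* of a sample is the least $L\ge1$ such that all its labels exceed $2^{-L}$. We shall arrange that
$$|n\hat D_n-M_1|\le1\quad\text{for every sample of level }L\text{ with }n\le N_L.\tag{17}$$

*Tail bounds.* Whatever the $\rho_m$, one has $\Psi_x\le2\Psi$. Order the labels so that $Y_1$ is the smallest. Then $(1+A)e^\ell\le C_k\,a_{n_1}(t\mid Y_1)e^{-\Psi/2}$, where $C_k$ depends only on $k$. By (8), the integral of $a_{n_1}(\cdot\mid Y_1)$ over $\{\Psi\le v\}$ is at most $2v$. Hence
$$\int a_{n_1}(t\mid Y_1)e^{-\Psi(t)/4}dt\le\int_0^\infty\tfrac14e^{-v/4}\,2v\,dv=8.$$
Consequently
$$\int_{-\infty}^t(1+A)e^\ell\le C_k\Psi_{Y_1}(t),\qquad\int_t^\infty(1+A)e^\ell\le8C_ke^{-\Psi(t)/4}.\tag{18}$$

*A model with drift.* For $\theta,b>0$ let
$$\psi^*(u)=u+\theta\int(1-e^{-us})\min(1,b^2/s^2)\frac{ds}s.$$
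The corresponding functions are $a_j^*=u\,\mathbb I(j=1)+\theta\alpha_j(u)$, where
$$\alpha_j(u)=\int\frac{z^{j-1}e^{-z}}{j!}\min(1,b^2u^2/z^2)\,dz\le\min(1/j,\,2bu).$$
Let $\hat D^*$ be the ratio (2) computed from them. As $\theta\downarrow0$, dominated convergence gives
$$n\hat D^*\to\frac{\int u^{M_1}e^{-u}\prod_{n_i\ge2}\alpha_{n_i}(u)\,du}{\int u^{M_1-1}e^{-u}\prod_{n_i\ge2}\alpha_{n_i}(u)\,du}.$$
As $b\uparrow\infty$ we have $\alpha_j\uparrow1/j$, and this ratio tends to $M_1$. This includes the case $M_1=0$, in which the denominator diverges. For each $L$ we can therefore fix $b$ and then $\theta$ so that $|n\hat D^*-M_1|\le1/2$ for all partitions with $n\le N_L$.

*Construction of $\rho_L$.* Suppose that $\rho_1,\dots,\rho_{L-1}$ have been chosen, and let $\Lambda$ be their total mass. For $0<\varepsilon\le1/2$, let $\rho_L$ be the image under $s\mapsto\varepsilon s$ of
$$\{\varepsilon+\theta\min(s^2,b^2)\}\,\mathbb I(s>\varepsilon)\,s^{-3}ds.\tag{19}$$
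The mass of $\rho_L$ is finite and at least $1/(2\varepsilon)\ge1$. Its first moment is at most $\varepsilon(1+2\theta b)$. We claim that (17) holds at level $L$ for all small $\varepsilon$, whenever $\sum_{m>L}\rho_m$ has first moment at most $\varepsilon^2$.

If not, take counterexamples with $\varepsilon\to0$. Along a subsequence, the partition and the indicators $\mathbb I(Y_i>2^{-m})$, $m<L$, are fixed. Evaluate all Laplace exponents at $u/\varepsilon$. That of $\rho_m$, for $m<L$, tends to the mass of $\rho_m$. That of $\rho_L$ tends to $\psi^*(u)$. That of $\sum_{m>L}\rho_m$ is at most $\varepsilon u$.

Thus, at the point $t-\log\varepsilon$,
$$\Psi\to\Lambda+\psi^*(e^t),\qquad A\to a_1^*(t),\qquad a_j(\cdot\mid Y_i)\to\frac{a_j^*(t)}{1-2^{-L}},$$
boundedly for $t$ in compact sets. The measure $\rho(\cdot\mid Y_1)$ contains no $\rho_m$ with $m<L$, so also $\Psi_{Y_1}\to\psi^*(e^t)/(1-2^{-L})$. By (18), the contribution of $|t|>W$ to either integral in (2) has an upper limit which vanishes as $W\to\infty$. The constant factors cancel in (2), and so $\hat D_n\to\hat D^*$. This contradiction proves the claim.

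Choose $\varepsilon=\varepsilon_L$ as in the claim, and so small that the first moment of $\rho_L$ is at most $2^{-L}\min\{1,\varepsilon_1^2,\dots,\varepsilon_{L-1}^2\}$. The recursion produces an intensity with infinite mass and finite first moment. It defines an NRMI which satisfies (17) at every level.

*The remaining samples.* By (19), $\rho(ds\mid x)=w_x(s)s^{-3}ds$ with $w_x$ non-decreasing. The substitution $z=e^ts$ shows that $e^{-2t}a_j(t\mid x)$ is non-increasing. Therefore $\ell'\le2k-A$, and integration against $e^\ell$ gives $n\hat D_n\le2k$. Thus $|n\hat D_n-M_1|\le2k$ for every sample.

Let $n>N_1$, and let $m$ be the largest index with $N_m<n$. Given the partition, the labels are independent and uniform. The level is therefore at most $m$ with probability $(1-2^{-m})^k$, and otherwise (17) applies. Hence
$$\mathbb E|n\hat D_n-M_1|\le1+\sup_{k\ge1}2k(1-2^{-m})^k\le1+2^m\le\omega_n.$$
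The last assertion of the theorem follows from (10). ∎

*Proof of theorem 4.* Let $a_j$ and $\Psi$ refer to the measure $\rho$, and put $\gamma_j(t)=a_j(t)/\{1+\Psi(t)\}$, so that $\sum_j\gamma_j\le1$. Integrating out $\theta$ in (1) and (2), we find that $\log U_n$ has posterior density proportional to
$$w(t)=\{1+\Psi(t)\}^{-1}\prod_{i=1}^k\gamma_{n_i}(t),$$
and that
$$\hat D_n=\frac{k+1}n\,\mathbb E[\gamma_1(\log U_n)\mid\boldsymbol X].\tag{20}$$
As in (7), $\int w\ge w(t)/n$ for every $t$.

*Construction.* For a probability measure $G$ on $[0,\infty)$, set $q_j^G=\int f_j\,dG$. Let $G_0$ have density $2z^{-3}$ on $(1,\infty)$. Then $q_j^{G_0}\ge cj^{-3}$ for some $c>0$. Let $G_1,G_2,\dots$ list, each infinitely often, all measures $(1-\eta)G'+\eta G_0$ in which $\eta\in(0,1)$ is rational and $G'$ is a probability measure on finitely many positive rationals with rational weights.

The measures $\xi_m(dz)=G_m(dz)/(1-e^{-z})$ have finite mass $|\xi_m|$ and finite first moment. Define recursively $c_m=m(2+\sum_{l<m}c_l|\xi_l|)$. Choose $t_m$ increasing so fast that
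$$\sum_{l>m}c_le^{t_m-t_l}\int z\,\xi_l(dz)\le1\qquad\text{for all }m\ge1.$$
Let $\rho$ be the sum of the images of $c_m\xi_m$ under $z\mapsto e^{-t_m}z$. It has infinite mass and finite first moment. Moreover $a_j(t_m)\ge c_mq_j^{G_m}$ and $1+\Psi(t_m)\le c_m(1+1/m)$, so
$$\gamma_j(t_m)\ge q_j^{G_m}/(1+1/m).\tag{21}$$

*Consistency.* Take any sequence of populations with $n\to\infty$. It suffices to find a subsequence along which the risk tends to zero. By (10), we may suppose that $k/n$ tends in probability to a constant $\kappa$. If $\kappa=0$, then both $D_n$ and $\hat D_n$ tend to zero, by (10) and (20).

If $\kappa>0$, the probability measures proportional to $\sum_i(1-e^{-np_i})\delta_{np_i}$ have bounded means. Along a subsequence they converge weakly to some $G$ on $[0,\infty)$. The distribution $q=q^G$ has finite mean and $q_1>0$. By (10), in probability,
$$k/n\to\kappa,\qquad M_j/k\to q_j\quad(j\ge1),\qquad D_n\to\kappa q_1.$$
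It remains to show that $\hat D_n\to\kappa q_1$ along every deterministic sequence of partitions with the first two limits.

Put $E=\sum_jq_j\log q_j$, which is finite, and fix $\delta>0$. Take $\eta$ small and then $G'$ close to $G$. By dominated convergence, we obtain an index $m$ with
$$\sum_jq_j\log q_j^{G_m}-\log(1+1/m)>E-\delta^2.$$
We have $|\log q_j^{G_m}|=O(1+\log j)$, and $\sum_jjM_j/k$ is bounded. So the sum above is the limit of $\sum_j(M_j/k)\log q_j^{G_m}$. By (21), eventually
$$\int w\ge e^{k(E-\delta^2)}.$$

For large $n$ the partition has a singleton. Remove it, and let $\hat q$ be the empirical distribution of the other $k-1$ frequencies. By Pinsker's inequality, the product of their factors $\gamma_{n_i}(t)$ is at most
$$\exp\Big[(k-1)\Big\{\sum_j\hat q_j\log\hat q_j-2(\hat q_1-\gamma_1(t))^2\Big\}\Big].$$
The terms of the sum are non-positive, so its upper limit is at most $E$. The remaining factor of $w$ is $\gamma_1/(1+\Psi)=\Psi'/(1+\Psi)^2$, which integrates to one.

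Thus the integral of $w$ over $\{|\gamma_1-q_1|>\delta\}$ is at most $e^{k(E-2\delta^2+o(1))}$, and the posterior probability of this set tends to zero. Since $\delta$ is arbitrary, (20) gives $\hat D_n\to\kappa q_1$. ∎
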